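\documentclass{article}
\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{geometry,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title{Nearly Regular Train Networks Can Need Nearly Linear Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Trains of integer length $\ell$ run at constant speeds on straight tracks with endpoints in $\Z^2$, and collisions must be prevented by delaying departures. If the tracks are axis-parallel and all speeds are $1$, a delay of $O(\ell)$ is known to suffice for any number of trains.

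We show that this fails almost as badly as possible when either assumption is relaxed by an arbitrary $\eps>0$. Suppose the speeds may lie in $[1,1+\eps]$, or suppose the speeds are $1$ and the tracks form two families of disjoint segments, each within an angle $\eps$ of one axis. In both cases some networks of $n$ trains need delay $\Omega(\ell n/\log^3 n)$, even after a small constant fraction of the trains is cancelled, while $O(\ell n/\log n)$ always suffices. In both cases it is also \textsf{NP}-hard to distinguish minimum delay at most $5\ell$ from minimum delay above $\ell n^{\delta}$, for an absolute constant $\delta>0$. Finally, for axis-parallel lattice tracks in any fixed dimension $d\ge2$, a set of speeds bounded away from $0$ and $\infty$ guarantees constant delay if, and only if, it is finite.
\end{abstract}

\section{Introduction}

Arkin and Mitchell, prompted by work of Ajay et al.~\cite{AJR}, asked how to keep vehicles with prescribed planar trajectories a safe distance apart by postponing their starts, with the largest postponement as small as possible (see~\cite{DHMRS}). De Carufel, Hill, Maheshwari, Roy and Schultz Xavier da Silveira~\cite{DHMRS} studied this problem for trains on straight tracks, each with its own length and constant speed. They called a network \emph{regular} if its tracks are axis-parallel with lattice endpoints, its trains have a common integer length $\ell$ and its speeds are all $1$. They proved that every planar regular network can be scheduled with delay below $6\ell$, and with delay $2\ell-1$ if all trains move in positive directions. Scheduling $n$ trains one at a time only gives $O(\ell n)$. It is therefore natural to ask which of these two bounds describes networks that are close to regular, and whether good schedules for them can be computed.

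Several related problems are known to be hard. These include selecting a largest collision-free set of vehicles on \textsf{L}-shaped paths~\cite{AJR}, and planning motions when speeds may change along the way, as shown by Dasler and Mount~\cite{DM} for a traffic crossing and by Scheffer~\cite{Sch} for curved tracks. Choosing delays is also a form of DP-coloring, in which each edge of a graph forbids its own matching between the colors of its ends. Bernshteyn~\cite{B16,B19} showed that $K_{n,n}$ needs $\Theta(n/\log n)$ colors in this sense. His lower bound chooses $n^2$ matchings independently. It does not apply to trains, where each line has only a few parameters that govern all of its crossings. We know of no earlier superconstant delay bound, and of no inapproximability result, for the nearly regular networks considered here.

\subsection{New Results}

We relax regularity in the plane in one of two ways: the speeds may vary in $[1,1+\eps]$, or the tracks may be tilted by at most $\eps$ (Definition~\ref{def:near}). All trains move in roughly positive directions, and tracks of the same family never meet. In particular, no point lies on three tracks.

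For both relaxations and every $\eps>0$, the worst-case delay of $n$ trains is $\ell n^{1-o(1)}$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}), and the minimum delay is \textsf{NP}-hard to approximate within a fixed power of $n$ (Theorem~\ref{thm:hard}). The lower bound and the hardness also hold for the original problem of Arkin and Mitchell, with uniform motions on axis-parallel lines (Remark~\ref{rem:AM}). We also determine which sets of speeds, bounded away from $0$ and $\infty$, guarantee constant delay on axis-parallel lattice tracks: exactly the finite ones (Theorem~\ref{thm:dichotomy}). The positive half of this statement, Theorem~\ref{thm:finite}, includes an affirmative answer to the question in~\cite{DHMRS} of whether three-dimensional regular networks have constant delay for each $\ell$.

The offsets between arrival times in a nearly regular network can imitate the vertical distances between arbitrary points and non-vertical planes in $\R^3$. A schedule is then a vertical perturbation that removes all near-incidences. We exclude such perturbations by comparing incidence counts at two scales with the Fourier transform. This comparison is the high--low method; see Guth, Solomon and Wang~\cite{GSW} and, for its use in lower bounds, Cohen, Pohoata and Zakharov~\cite{CPZ}. We then pass to a small random sample, adapting the argument of Alon and Krivelevich~\cite{AK} for testing colorability. A sample bound of the form $\widetilde O(q/p)$, for $q$ colors and conflict density $p$, is known for colorability~\cite{BS}, but would give only about $\sqrt n$ here. We remove the factor $q$ by tracking the logarithm of the number of delays still available to a train.

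\section{Preliminaries}

We use the model of~\cite{DHMRS}. Logarithms are natural, $\ee(t)=\exp(2\pi \mathrm{i}t)$, and, for a real number $t$, $\|t\|$ is its distance to $\Z$.

\begin{definition}
A \emph{line} has a directed segment in $\R^d$ as its track, a train length $\ell>0$ and a speed $v>0$. Its \emph{pace} is $1/v$ and its \emph{passing time} is $\ell/v$. A \emph{network} is a finite set of lines whose tracks do not overlap, although non-parallel tracks may cross. If the tracks of lines $i$ and $j$ cross, $\tau_{ij}$ is the time that the front of train $i$ takes from its departure point to the crossing.

A \emph{schedule} gives each line a delay $t_i\ge0$ so that, at every crossing, the open intervals
\[
(t_i+\tau_{ij},\ t_i+\tau_{ij}+\ell_i/v_i)\quad\text{and}\quad(t_j+\tau_{ji},\ t_j+\tau_{ji}+\ell_j/v_j)
\]
are disjoint. The \emph{delay} of the schedule is $\max_i t_i$.
\end{definition}

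Two trains avoid each other if their fronts reach the crossing at times that differ by at least the larger passing time. They collide if these times differ by less than the smaller one.

\begin{definition}\label{def:near}
Consider a planar network whose trains have a common integer length $\ell$ and whose tracks have endpoints in $\Z^2$. Suppose its lines are divided into \emph{rows}, with pairwise disjoint tracks, and \emph{columns}, also with pairwise disjoint tracks. The network is \emph{$\eps$-regular}
\begin{itemize}
\item of \emph{speed type} if rows have direction $(1,0)$, columns have direction $(0,1)$ and all speeds lie in $[1,1+\eps]$; and
\item of \emph{tilt type} if all speeds are $1$ and the directions of rows and columns are within an angle $\eps$ of $(1,0)$ and $(0,1)$, respectively.
\end{itemize}
\end{definition}

\begin{definition}
A \emph{$(D,\mu)$-solution} of a real matrix $M$ consists of numbers $f_i,g_j\in[0,D]$ with $|M_{ij}+f_i-g_j|\ge\mu$ for all $i$ and $j$. The matrix is \emph{bilinear} if it is given in the form
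\[
M_{ij}=a_ix_j-b_jy_i+c_i-c'_j .
\]
\end{definition}

\begin{lemma}\label{lem:realize}
Let $M$ be bilinear, let $\ell\ge1$ be an integer and let $\eps,\eta>0$. For each of the two types, there is an $\eps$-regular network with train length $\ell$, whose rows and columns correspond to those of $M$, such that:
\begin{itemize}
\item[(i)] a schedule of a subnetwork with delay at most $D$ gives a $(D+2,\ell-2\eta)$-solution of the corresponding submatrix; and
\item[(ii)] a $(D,\ell+\eta)$-solution of $M$ gives a schedule with delay at most $D+2$.
\end{itemize}
For rational data, the network has rational speeds and can be computed in polynomial time. Its coordinates are then polynomially bounded in $\ell$, $1/\eps$, $1/\eta$, the number of lines and the largest numerator or denominator in the data.
\end{lemma}

\begin{proof}
Let $\lambda$ be a large integer. In this proof, implied constants may depend on the data. Number the rows and the columns from $1$ and put
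\[
Y_i=\lfloor\lambda^4y_i\rfloor+i\lambda^3,\qquad X_j=\lfloor\lambda^4x_j\rfloor+j\lambda^3 .
\]
The $Y_i$ are at least $\lambda^3$ apart and $Y_i/\lambda^4=y_i+O(1/\lambda)$. The same holds for the $X_j$. We build networks in which every row crosses every column, all passing times lie in $[\ell-O(1/\lambda),\ell]$, and
\begin{equation}\label{eq:offset}
\tau_{ij}-\tau_{ji}=M_{ij}+r_i-r'_j+O(1/\lambda)\qquad\text{with } r_i,r'_j\in[0,2].
\end{equation}
Once the errors are below $\eta$, we get (i) by adding $r_i$ and $r'_j$ to the delays, and (ii) by using the delays $f_i+2-r_i$ and $g_j+2-r'_j$. We only describe the rows. The columns are obtained by exchanging the axes and replacing $(Y_i,a_i,c_i,r_i)$ with $(X_j,b_j,c'_j,r'_j)$.

\emph{Speed type.} Let $w=1-1/\lambda$. Row $i$ has pace $p_i=w+a_i/\lambda^4\in[1-2/\lambda,1]$. It runs from $(-E_i,Y_i)$ to $(\lambda^6,Y_i)$, where the integer $E_i$ is chosen so that $p_iE_i=\lambda^6+wY_i+c_i+r_i$ with $r_i\in[0,1)$. Then
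\begin{align*}
\tau_{ij}&=\lambda^6+w(X_j+Y_i)+a_iX_j/\lambda^4+c_i+r_i,\\
\tau_{ji}&=\lambda^6+w(X_j+Y_i)+b_jY_i/\lambda^4+c'_j+r'_j,
\end{align*}
and \eqref{eq:offset} follows.

\emph{Tilt type.} Let $E_i=\lambda^6+Y_i+\lceil c_i\rceil$. Row $i$ runs from $(-E_i,\ Y_i+\lfloor a_iE_i/\lambda^4\rfloor)$ to $(\lambda^6,\ Y_i-\lceil a_i\lambda^2\rceil)$. The points $(z_1,z_2)$ of its track satisfy
\[
z_2=Y_i-a_iz_1/\lambda^4-s_i(z_1),
\]
where $s_i$ is affine, takes values in $[0,1)$ along the track and hence has slope $O(\lambda^{-6})$. The track has slope $O(\lambda^{-4})$ and stays within $O(\lambda^2)$ of height $Y_i$. So the rows are disjoint, as are the columns, and row $i$ crosses column $j$ at a point $(z_1,z_2)$ within $O(\lambda^2)$ of $(X_j,Y_i)$. Substituting this estimate in the equations of the two tracks gives
\[
z_2=Y_i-a_ix_j-s_i(0)+O(1/\lambda),\qquad z_1=X_j-b_jy_i-s'_j(0)+O(1/\lambda).
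\]
Moreover, $\tau_{ij}=(z_1+E_i)(1+O(\lambda^{-8}))=z_1+E_i+O(\lambda^{-2})$, and likewise $\tau_{ji}=z_2+E'_j+O(\lambda^{-2})$. This gives \eqref{eq:offset} with $r_i=s_i(0)+\lceil c_i\rceil-c_i$.

For rational data, all requirements on $\lambda$ hold once it exceeds a polynomial in the quantities listed in the statement.
\end{proof}

Our matrices will be drawn from the following objects. All sets and functions on probability spaces are understood to be measurable.

\begin{definition}\label{def:pattern}
A \emph{pattern of height $H\ge1$} is a function $\Phi(\alpha,\xi)\in[-H,H]$ of two independent random variables. For $\theta\in\R$, let
\[
\nu(\theta)=\sup\Bigl\{\bigl|\E\, F(\alpha)\overline{G(\xi)}\,\ee(\theta\Phi(\alpha,\xi))\bigr| : \E|F|^2\le1,\ \E|G|^2\le1\Bigr\}\le1 .
\]
The \emph{stack} of $V$ copies of the pattern has random row $\rho=(\alpha,m)$ and random column $\sigma=(\xi,m')$, where $m,m'$ are uniform in $\{1,\dots,V\}$ and all four variables are independent. Its entries are
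\[
M(\rho,\sigma)=\Phi(\alpha,\xi)+m-m'.
\]
\end{definition}

For $W\ge1$, let $\psi(t)=W\sin^2(\pi t/W)/(\pi t)^2$ be the Fej\'er kernel of width $W$. Its Fourier transform is $\widehat\psi(\theta)=\max\{1-W|\theta|,0\}$, and $\int|\psi'|=O(1/W)$. By Poisson summation, $\sum_{m\in\Z}\psi(t+m)=1$ for every $t$.

Let $\omega$ be the measure on pairs $(\rho,\sigma)$ that has density $V\psi(M(\rho,\sigma))$ with respect to their distribution. It counts incidences at the coarse scale $W$. By the last identity, the marginals of $\omega$ are dominated by the distributions of $\rho$ and $\sigma$. Its total mass satisfies
\begin{equation}\label{eq:mass}
|\omega|\ge15/16\qquad\text{whenever } V\ge C_0(H+W),
\end{equation}
for an absolute constant $C_0$. Indeed, $1-|\omega|$ is the expectation of $\sum\psi(\Phi+m-k)$, where $k$ runs over the integers outside $\{1,\dots,V\}$. Let $\kappa\ge2$ and $V\ge\kappa^2(H+W)$. Except with probability $O(1/\kappa)$, every such $k$ has $|m-k|\ge\kappa(H+W)$. In that case $|\Phi+m-k|\ge\kappa W$, so the sum is $O(1/\kappa)$.

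\begin{lemma}\label{lem:mixing}
There is an absolute constant $C_1$ with the following property. Let $h$ be bounded and integrable and let $k(t)=\int h(\theta)\ee(\theta t)\,d\theta$. For every stack, all sets $S$ of rows and $T$ of columns, and all functions $f(\rho),g(\sigma)\in[-2,2]$,
\[
\Bigl|V\,\E\bigl[\one_S\one_T\,k(M+f-g)\bigr]-\omega(S\times T)\Bigr|
\le C_1\Bigl(\frac1W+\sum_{j\in\Z}\ \sup_{\theta\in[j,j+1]}|h(\theta)-\widehat\psi(\theta)|\,\nu(\theta)\Bigr).
\]
\end{lemma}

\begin{proof}
We have $|\psi(M+f-g)-\psi(M)|\le\int_{M-4}^{M+4}|\psi'|$. The sum of this bound over $m'$ is at most $8\int|\psi'|$. Hence $\omega(S\times T)$ differs from $V\,\E[\one_S\one_T\,\psi(M+f-g)]$ by $O(1/W)$. Now put
\[
F_\theta(\alpha)=\sum_{m:(\alpha,m)\in S}\ee\bigl(\theta(m+f(\alpha,m))\bigr),\qquad
G_\theta(\xi)=\sum_{m':(\xi,m')\in T}\ee\bigl(\theta(m'+g(\xi,m'))\bigr).
\]
By Fubini's theorem,
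\[
V\,\E\bigl[\one_S\one_T\,(k-\psi)(M+f-g)\bigr]
=\frac1V\int\bigl(h(\theta)-\widehat\psi(\theta)\bigr)\,\E\bigl[F_\theta\overline{G_\theta}\,\ee(\theta\Phi)\bigr]\,d\theta .
\]
The last expectation has modulus at most $\nu(\theta)(\E|F_\theta|^2+\E|G_\theta|^2)/2$. For fixed $\alpha$ and $j$, write $t_m=m+f(\alpha,m)$. Since $|t_m-m|\le2$,
\[
\int_j^{j+1}|F_\theta(\alpha)|^2d\theta\le e^{\pi}\int_\R e^{-\pi(\theta-j)^2}|F_\theta(\alpha)|^2d\theta\le e^\pi\sum_{m_1,m_2=1}^Ve^{-\pi(t_{m_1}-t_{m_2})^2}=O(V).
\]
The same holds for $G_\theta$. Summing over $j$ proves the lemma.
\end{proof}

\section{Results}

We begin with two upper bounds. The first is a direct consequence of a known coloring theorem.

\begin{theorem}\label{thm:upper}
Every $\eps$-regular network of either type with $n$ lines and train length $\ell$ has a schedule with delay at most $(2+o(1))\,\ell n/\log n$.
\end{theorem}

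\begin{proof}
Bernshteyn~\cite[Theorem 1.3]{B19} proved that a triangle-free graph of maximum degree $\Delta$ can be colored with $(1+o(1))\Delta/\log\Delta$ colors so as to avoid, on each edge, an arbitrarily prescribed matching of color pairs. Use the delays $0,2\ell,4\ell,\dots$ as colors. A crossing forbids $t_i-t_j$ from lying in an open interval of length at most $2\ell$, so the forbidden pairs form a matching. The graph of crossings is a subgraph of $K_{n,n}$, to which we apply the theorem.
\end{proof}

\begin{theorem}\label{thm:finite}
Every network in $\R^d$ with at most $k$ distinct velocity vectors and with passing times at most $\tau$ has a schedule with delay at most $5^k\tau$.
\end{theorem}

\begin{proof}
Let the velocities be $v_0,\dots,v_{k-1}$. For each pair $a<b$ with $v_a$ and $v_b$ not parallel, choose a vector $u$ with $u\cdot v_a=u\cdot v_b=1$, and let $P=4\tau\cdot5^{(a+b)\bmod k}$. A train with either velocity, departure point $p$ and delay $t$ reaches a point $z$ of its track at time $(t-u\cdot p)+u\cdot z$. We require that, modulo $P$,
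\[
t-u\cdot p\in[0,P/4]\ \text{ for velocity } v_a,\qquad t-u\cdot p\in[P/2,3P/4]\ \text{ for velocity } v_b .
\]
Trains with these two velocities then reach any crossing at least $P/4\ge\tau$ apart.

The requirements on a single line have distinct periods, and we treat them in decreasing order of period. Every closed interval of length $5P/4$ contains a closed interval of length $P/4$ on which the requirement of period $P$ holds, and $P/4\ge5P'/4$ for every smaller period $P'$. Starting with $[0,5^k\tau]$, we obtain nested intervals, and any point of the last one is a valid delay.
\end{proof}

For the lower bounds, we show that a small sample of a stack has no solution when $\nu$ is small.

\begin{lemma}\label{lem:sample}
There are absolute constants $c_0,\beta>0$ and $C_2,C_3\ge1$ with the following property. Let $q\ge2$ be an integer, and suppose that a pattern of height $H$ satisfies
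\begin{equation}\label{eq:small}
\sum_{j\in\Z}\ \sup_{\theta\in[j,j+1]}\min\{|\theta|,\,1,\,q^2/\theta^2\}\,\nu(\theta)\le c_0 .
\end{equation}
Let $n\ge C_3Hq\log^2q$, and draw $n$ rows and $n$ columns independently from the stack of $V=\lceil C_2H\rceil$ copies. With probability at least $3/4$, the resulting matrix has no $(1,2/q)$-solution, and this remains true after any deletion of at most $\beta n$ rows and at most $\beta n$ columns.
\end{lemma}

\begin{proof}
\emph{Collisions in the stack.} Let $W=\max\{1,32C_1\}$ and choose $C_2$ so that \eqref{eq:mass} applies. Take $k(t)=q\max\{1-q|t|,0\}$, for which $h(\theta)=\sin^2(\pi\theta/q)/(\pi\theta/q)^2$. As $W$ is an absolute constant, $|h-\widehat\psi|=O(\min\{|\theta|,1,q^2/\theta^2\})$. For small $c_0$, the error in Lemma~\ref{lem:mixing} is therefore at most $1/16$.

If $\Pr[\rho\in S]\ge1/2$ and $\Pr[\sigma\in T]\ge3/4$, then $\omega(S\times T)\ge15/16-1/2-1/4=3/16$. Since $k\le q$, all functions $f,g$ with values in $[0,1]$ then satisfy
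\begin{equation}\label{eq:dense}
\Pr\bigl[\rho\in S,\ \sigma\in T,\ |M(\rho,\sigma)+f(\rho)-g(\sigma)|<1/q\bigr]\ge p:=\frac1{8qV}.
\end{equation}

\emph{Lists.} Let $Q=\{0,1/q,\dots,(q-1)/q\}$. Rounding down to $Q$ turns a $(1,2/q)$-solution into a $(1,1/q)$-solution with values in $Q$, so it is enough to exclude the latter. For $t,t'\in Q$, say that $(\rho,t)$ \emph{blocks} $t'$ at $\sigma$ if $|M(\rho,\sigma)+t-t'|<1/q$.

Consider lists $L(\sigma)\subseteq Q$, one for each column of the entire stack. Call them \emph{exhausted} if $\Pr[L(\sigma)=\emptyset]>1/4$. Let $\Delta(\rho,t)$ be the expectation over $\sigma$ of the fraction of $L(\sigma)$ that $(\rho,t)$ blocks, where an empty list contributes $0$. Call the row $\rho$ \emph{useful} if $\Delta(\rho,t)\ge p$ for every $t\in Q$.

If the lists are not exhausted, a random row is useful with probability at least $1/2$. Otherwise, let $S$ be the set of rows that are not useful and, for $\rho\in S$, let $f(\rho)$ be the least $t$ with $\Delta(\rho,t)<p$. Let $T$ be the set of columns with non-empty lists. For $u$ uniform in $(0,1]$, let $g(\sigma)$ be the $\lceil u|L(\sigma)|\rceil$-th element of $L(\sigma)$. The average over $u$ of the probability in \eqref{eq:dense} is $\E[\one_S\,\Delta(\rho,f(\rho))]<p$, a contradiction.

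The potential $\E\log(1+|L(\sigma)|)$ lies between $0$ and $\log(q+1)$. Deleting $b$ elements from a list of size $s\ge1$ lowers $\log(1+s)$ by at least $b/(1+s)\ge b/(2s)$. So, if $\rho$ is useful, deleting everything that $(\rho,t)$ blocks lowers the potential by at least $p/2$, whatever $t$ is. The number of such steps is thus less than
\[
z=\lfloor2\log(q+1)/p\rfloor+1=O(Hq\log q).
\]

\emph{Sampling.} Let $n'=n-\lfloor\beta n\rfloor\ge n/2$. Fix the indices of $n'$ sampled rows and $n'$ sampled columns, and fix a word in $Q^z$. Start with all lists equal to $Q$ and scan the $n'$ rows in order, stopping if the lists become exhausted. Whenever the current row $\rho$ is useful for the current lists, take the next letter $t$ of the word and delete everything that $(\rho,t)$ blocks.

For large $C_3$ we have $z\le n'/4$. The scan then ends without exhausting the lists with probability at most $\Pr[\operatorname{Bin}(n',1/2)<z]\le e^{-n'/8}$, by Hoeffding's inequality. The scan does not look at the sampled columns. So, if it does exhaust the lists, the probability that none of the $n'$ columns has an empty list is at most $(3/4)^{n'}\le e^{-n'/8}$.

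There are at most $e^{n/64}$ choices of indices if $\beta$ is small, and $q^z\le e^{n/64}$ words if $C_3$ is large. Hence, with probability at least $1-2e^{n/32-n/16}\ge3/4$, every choice of indices and every word leaves one of the chosen columns with an empty list.

Suppose this event occurs and some $n'\times n'$ submatrix has a $(1,1/q)$-solution $(f,g)$ with values in $Q$. Run the scan, giving each useful row its value under $f$. These values, padded to length $z$, form a word that produces the same scan. The value of a chosen column under $g$ is never blocked, so no chosen column ends with an empty list. This is a contradiction.
\end{proof}

\begin{theorem}\label{thm:lower}
There are absolute constants $c>0$ and $n_0$ such that the following holds for every $\eps>0$, every integer $\ell\ge1$, every $n\ge n_0$ and each of the two types. There is an $\eps$-regular network with $n$ lines and train length $\ell$ in which every subnetwork with at least $(1-c)n$ lines needs delay at least
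\[
c\,\frac{\ell n}{\log^3n}.
\]
Its coordinates are polynomially bounded in $n$, $\ell$ and $1/\eps$.
\end{theorem}

\begin{proof}
Let $\alpha$ and $\xi$ be uniform in $[0,1]^2$ and let $\Phi(\alpha,\xi)=K\,\alpha\cdot\xi$ for a positive integer $K$. This pattern has height $2K$. For a function $G$ on $[0,1]^2$, Plancherel's theorem gives
\[
\int_{\R^2}\Bigl|\int_{[0,1]^2}\overline{G(\xi)}\,\ee(\theta K\alpha\cdot\xi)\,d\xi\Bigr|^2d\alpha=\frac{\E|G|^2}{(K\theta)^2}.
\]
Thus $\nu(\theta)\le1/(K|\theta|)$, and the sum in \eqref{eq:small} is at most
\[
\frac2K\Bigl(1+\sum_{j\ge1}\frac{\min\{1,q^2/j^2\}}j\Bigr)=O\Bigl(\frac{\log q}K\Bigr).
\]
So \eqref{eq:small} holds for some $K=O(\log q)$. Lemma~\ref{lem:sample} therefore applies, with $n_1=\lfloor n/2\rfloor$ rows and as many columns, for some $q=\Theta(n/\log^3n)$.

Fix a sample that satisfies its conclusion, and multiply the matrix by $\ell q/4$. The result has no $(\ell q/4,\ell/2)$-solution, even after $\beta n_1$ rows and columns are deleted. Round all coordinates of the sampled $\alpha$ and $\xi$ down to multiples of $1/(4qK)$. This changes each entry by at most $\ell/4$, so the rounded matrix has no $(\ell q/4,3\ell/4)$-solution after such a deletion. It is bilinear and rational, and we apply Lemma~\ref{lem:realize} with $\eta=1/8$. As $\ell-2\eta\ge3\ell/4$, every subnetwork that omits at most $\beta n_1$ lines needs delay greater than $\ell q/4-2$. If $n$ is odd, add a row that meets no other track.
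\end{proof}

In particular, every schedule of this network delays more than $cn$ trains by at least $c\ell n/\log^3n$. The average delay is therefore nearly linear as well.

\begin{theorem}\label{thm:dichotomy}
Fix $d\ge2$, an integer $\ell\ge1$ and a set $\Sigma$ of speeds bounded away from $0$ and $\infty$. Consider all networks with axis-parallel tracks, endpoints in $\Z^d$, train length $\ell$ and speeds in $\Sigma$. Their minimum delays are bounded by a constant if, and only if, $\Sigma$ is finite.
\end{theorem}

\begin{proof}
If $\Sigma$ is finite, apply Theorem~\ref{thm:finite} with $k=2d|\Sigma|$. Suppose that $\Sigma$ is infinite, with all paces in $[w_0,w_1]$, where $w_0>0$. All passing times are at least $\mu=\ell w_0$. Fix $q\ge2$ and let $D=\mu q/4$. We build a planar network that needs delay greater than $D-w_1$, which suffices because $q$ is arbitrary.

Choose $k$ large and $\Delta\in(0,\mu/2]$ small, in terms of $q$ and $\mu$. Since the paces have an accumulation point, there are $k$ distinct paces $p_1,\dots,p_k$ within $\Delta$ of each other. Then choose a large integer $\Lambda$. Let $\alpha$ be uniform in $\{1,\dots,k\}$, let $\xi$ be uniform in $[0,\Lambda)$, and let $\Phi(\alpha,\xi)=(p_\alpha-p_1)\xi/D$. This pattern has height $H=\Delta\Lambda/D\ge1$.

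If $\Lambda$ is large then, for all $|\theta|\ge k^{-1/2}$, the $k$ unit vectors $\xi\mapsto\ee(\theta\Phi(\alpha,\xi))$ have pairwise inner products of modulus at most $1/k$. Their Gram matrix has norm at most $2$, so $\nu(\theta)\le\sqrt{2/k}$. The sum in \eqref{eq:small} is thus $O(q/\sqrt k)$, which is at most $c_0$ for large $k$.

Draw $n=\lceil C_3Hq\log^2q\rceil$ rows $(\alpha_i,m_i)$ and columns $(\xi_j,m'_j)$ as in Lemma~\ref{lem:sample}, and let $X_j=\lfloor\xi_j\rfloor$. For small $\Delta$ we have $n/\Lambda\le\beta/2$. By Markov's inequality, with probability at least $1/2$, at most $\beta n$ columns share their value $X_j$ with another column. Fix a sample for which this and the conclusion of the lemma both hold, and delete those columns. The remaining matrix $M$ has no $(1,2/q)$-solution.

Place row $i$ on $y=i$ with pace $p_{\alpha_i}$, and column $j$ on $x=X_j$ with pace $p_1$, all moving in positive directions. For large $U$, we can choose lattice endpoints so that every row crosses every column and
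\[
\tau_{ij}=U+p_{\alpha_i}X_j+p_1i+Dm_i+r_i,\qquad\tau_{ji}=U+p_1X_j+p_1i+Dm'_j+r'_j,
\]
with $r_i,r'_j\in[0,w_1)$. Then $\tau_{ij}-\tau_{ji}$ is within $\Delta$ of $DM_{ij}+r_i-r'_j$. A schedule with delay at most $D-w_1$ would give a $(D,\mu/2)$-solution of $DM$, that is, a $(1,2/q)$-solution of $M$.
\end{proof}

\section{Graph Coloring and Hardness of Approximation}

We now build networks in which a short periodic schedule may exist, but in which much longer delays do not help if it does not. The main ingredient is a matrix with nearly integer entries for which the integer parts of the delays are of no use: on any large block, some pair cancels exactly. Only the fractional parts can then separate the trains, and we use them to encode colors.

\begin{lemma}\label{lem:gadget}
Fix $\zeta>0$ and an integer $J\ge1$. Given an integer $D\ge2$, one can compute in time $D^{O(1)}$ finite sets of rows $\rho$ and columns $\sigma$, rationals $a_\rho,c_\rho,x_\sigma,c'_\sigma$ and integers $\Gamma_{\rho\sigma}$ with
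\[
|a_\rho x_\sigma+c_\rho-c'_\sigma-\Gamma_{\rho\sigma}|\le1/J,
\]
such that some probability measure $\omega^*$ on pairs $(\rho,\sigma)$ has the following property. If $\omega^*(S\times T)>\zeta$ and $f,g$ take integer values in $[-2D,2D]$, then $\Gamma_{\rho\sigma}+f(\rho)-g(\sigma)=0$ for some $(\rho,\sigma)\in S\times T$.
\end{lemma}

\begin{proof}
Let $W\ge2$ and $R$ be large integers depending only on $\zeta$. Put $Z=W^2D$ and $b=JR^2Z^4$. Let $\alpha$ and $\xi$ be uniform in $\{0,\dots,Z^2-1\}^R$, and define
\[
a(\alpha)=\sum_{i=1}^R\alpha_ib^{-i},\qquad x(\xi)=\sum_{j=1}^R\xi_jb^{j},\qquad B(\alpha,\xi)=\sum_{i\le j}\alpha_i\xi_jb^{j-i}\in\Z .
\]
Then $0\le a(\alpha)x(\xi)-B(\alpha,\xi)\le R^2Z^4/b=1/J$. The pattern $\Phi=B/D$ has height $D^{O(1)}$, and we take a stack of $V=D^{O(1)}$ copies for which \eqref{eq:mass} holds. For $\rho=(\alpha,m)$ and $\sigma=(\xi,m')$, put
\[
a_\rho=a(\alpha),\quad c_\rho=Dm,\quad x_\sigma=x(\xi),\quad c'_\sigma=Dm',\quad\Gamma_{\rho\sigma}=DM(\rho,\sigma),
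\]
and let $\omega^*=\omega/|\omega|$.

We first estimate $\nu$. Write $\phi=\theta/D$, and let $\nu_1$ be the $L^2$ norm of the operator that maps a function $G$ on $\{0,\dots,Z^2-1\}$ to $s\mapsto\E_t\,G(t)\ee(\phi st)$. The operator with kernel $\ee(\phi B)$ factors into $R$ stages, as in the fast Fourier transform. Stage $i$ applies the one-variable operator to replace $\xi_i$ with $\alpha_i$. It then multiplies by $\prod_{j>i}\ee(\phi b^{j-i}\alpha_i\xi_j)$, which has modulus $1$ and depends only on the variables then present. Hence $\nu(\theta)\le\nu_1^R$.

Let $q$ be the least positive integer with $\|q\phi\|\le1/Z$. By Dirichlet's theorem, $q\le Z$. Bounding $\nu_1^4$ by the sum of the fourth powers of all singular values, we get
\[
\nu_1^4\le\E_{t,t'}\bigl|\E_s\,\ee(\phi s(t-t'))\bigr|^2\le\E_{t,t'}\min\Bigl\{1,\ \frac1{4Z^4\|\phi(t-t')\|^2}\Bigr\}.
\]
For fixed $t'$, the values of $t$ with $\|\phi(t-t')\|\le1/(2Z)$ are at least $q$ apart, so their proportion is at most $1/q+1/Z^2$. Each other value contributes at most $1/Z^2$. Since $Z\ge8$, for $q\ge2$ we obtain
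\[
\nu_1^4\le\frac{1+2/Z}q\le q^{-1/2},\qquad\text{and so}\qquad\nu(\theta)\le q^{-R/8}.
\]

Apply Lemma~\ref{lem:mixing} to $f/D$ and $g/D$, with $h$ the indicator of $[-D/2,D/2]$. Outside this interval, $h-\widehat\psi$ vanishes. Inside it, $|h-\widehat\psi|\le1$, and we group the frequencies by their value of $q$.
\begin{itemize}
\item If $q=1$, then $|\theta|\le W^{-2}$ and $|h-\widehat\psi|\le1/W$. These frequencies meet two intervals $[j,j+1]$.
\item If $q\ge2$, then $\theta$ is within $W^{-2}\le1/4$ of one of at most $q+1$ multiples of $D/q$. These frequencies meet at most $3q$ intervals $[j,j+1]$.
\end{itemize}
The error in the lemma is thus at most $C_1\bigl(3/W+3\sum_{q\ge2}q^{1-R/8}\bigr)$, which is at most $\zeta/2$ for large $W$ and $R$.

The kernel $k(t)=\sin(\pi Dt)/(\pi t)$ vanishes at all non-zero multiples of $1/D$. So, if $\Gamma+f-g$ has no zero on $S\times T$, then $\omega(S\times T)\le\zeta/2$ and $\omega^*(S\times T)\le\zeta$.
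\end{proof}

\begin{theorem}\label{thm:hard}
There is an absolute constant $\delta>0$ such that the following holds for every fixed $\eps>0$, every fixed integer $\ell\ge1$ and each of the two types. Given an $\eps$-regular network with $n$ lines, rational speeds and train length $\ell$, it is \textsf{NP}-hard to distinguish whether it has a schedule with delay at most $5\ell$ or has no schedule with delay at most $\ell n^\delta$.
\end{theorem}

\begin{proof}
We use a theorem of Petrank~\cite{Pet} (see also~\cite{GS}): for some constant $\gamma>0$, it is \textsf{NP}-hard to distinguish $3$-colorable graphs from graphs in which every $3$-coloring leaves at least a fraction $\gamma$ of the edges monochromatic. Fix $J\ge18$ and $\zeta>0$ with $24/J+2J^2\zeta<\gamma$.

Given a graph on $\{1,\dots,N\}$, apply Lemma~\ref{lem:gadget} with $D=N$, and let $U=\max|\Gamma_{\rho\sigma}|+N+3$. Form a matrix $M$ with a row $(w,\rho)$ for each vertex $w$ and each $\rho$, and a column $(uv,\sigma)$ for each edge $uv$, $u<v$, and each $\sigma$. Its entries are
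\[
M_{(w,\rho),(uv,\sigma)}=a_\rho x_\sigma+c_\rho-c'_\sigma+U(w-u)(w-v)+\frac{w-u}{2(v-u)} .
\]
The last two terms expand into the row term $Uw^2$, the product of $w$ with a number depending on the column, and a column term. So $M$ is bilinear. If $w$ is an end of $uv$, the entry is within $1/J$ of $\Gamma_{\rho\sigma}+o$, where $o=0$ for $w=u$ and $o=1/2$ for $w=v$. All other entries have modulus at least $2$.

\emph{If the graph is $3$-colorable, then $M$ has a $(1,\,5/12-1/J)$-solution.} Take a proper coloring $\chi$ with colors $0$, $1/3$ and $2/3$, and let $f(w,\rho)=\chi(w)$. For an edge $uv$, the points $\chi(u)$ and $\chi(v)+1/2$ of the circle $\R/\Z$ are $1/6$ apart. Let $g(uv,\sigma)\in[0,1)$ be the point at distance $5/12$ from both. Since the $\Gamma_{\rho\sigma}$ are integers, this is the required solution.

\emph{If $M$ has a $(D,\,5/12-2/J)$-solution $(f,g)$, then some $3$-coloring leaves less than a fraction $\gamma$ of the edges monochromatic.} Define the \emph{phase} $\varphi$ of a row or column as the fractional part of its value, rounded down to a multiple of $1/J$. For an edge $uv$ and an end $w$ of it, call $(\rho,\sigma)$ \emph{bad} if
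\[
\|\varphi(w,\rho)+o-\varphi(uv,\sigma)\|<5/12-4/J .
\]
The bad pairs are the union of at most $J^2$ blocks $S\times T$, on each of which the two phases have fixed values $s$ and $s'$. For such a block, let $z\in\{-1,0,1\}$ be the integer nearest to $s+o-s'$. If $\omega^*(S\times T)>\zeta$, Lemma~\ref{lem:gadget} gives a pair in the block with $\Gamma_{\rho\sigma}+\lfloor f(w,\rho)\rfloor+z-\lfloor g(uv,\sigma)\rfloor=0$. For the corresponding entry,
\[
|M+f-g|\le|s+o-s'-z|+2/J<5/12-2/J,
\]
which is impossible. The bad pairs therefore have measure at most $J^2\zeta$.

Draw one pair $(\rho,\sigma)$ from $\omega^*$ and place every vertex $w$ at the point $\varphi(w,\rho)$ of the circle. For a given edge $uv$, with probability at least $1-2J^2\zeta$ the pair is bad for neither end. In that case $\varphi(u,\rho)$ and $\varphi(v,\rho)+1/2$ are both within $1/12+4/J$ of the point opposite to $\varphi(uv,\sigma)$, so
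\[
\|\varphi(u,\rho)-\varphi(v,\rho)\|\ge1/3-8/J .
\]
Cut the circle into three equal arcs, rotated uniformly at random, and use the arcs as colors. Two points this far apart fall in the same arc with probability at most $24/J$. The expected fraction of monochromatic edges is at most $2J^2\zeta+24/J<\gamma$, as claimed.

Finally, define $P$ by $P\,(5/12-3/(2J))=\ell$, so that $2\ell\le P\le3\ell$. Apply Lemma~\ref{lem:realize} to $PM$ with $\eta=P/(4J)$. Note that
\[
P(5/12-1/J)\ge\ell+\eta\qquad\text{and}\qquad P(5/12-2/J)=\ell-2\eta .
\]
If the graph is $3$-colorable, the network has a schedule with delay at most $P+2\le5\ell$. In the other case of Petrank's theorem, it has no schedule with delay at most $PD-2$, and $PD-2\ge\ell N$. The reduction takes polynomial time. The number of lines is at most $N^{C}$, where $C$ depends only on $\gamma$, and we take $\delta=1/C$.
\end{proof}

\begin{remark}\label{rem:AM}
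\normalfont
Theorems~\ref{thm:lower} and~\ref{thm:hard} carry over to the problem of Arkin and Mitchell. In the speed-type network of Lemma~\ref{lem:realize}, extend the tracks to full lines, replace each train with its front point, and require a safety distance of $\ell/\sqrt2$. Parallel lines are at least $\lambda^3$ apart and cause no conflicts. Two points that move on perpendicular lines with speeds $v$ and $v'$, and that pass the crossing a time $t$ apart, have minimum distance
\[
\frac{t\,vv'}{\sqrt{v^2+v'^2}}=\bigl(1+O(1/\lambda)\bigr)\frac t{\sqrt2}.
\]
So statements (i) and (ii) of the lemma remain true for large $\lambda$, and both proofs apply unchanged.
\end{remark}

\section{Open Problems}

Theorems~\ref{thm:upper} and~\ref{thm:lower} leave a gap of a factor $\log^2n$. One logarithm comes from the harmonic sum in the proof of Theorem~\ref{thm:lower} and the other from the sampling argument. We do not know whether either is necessary. The exponent $\delta$ in Theorem~\ref{thm:hard} is small, and it remains open whether the minimum delay of $\eps$-regular networks is hard to approximate within $n^{1-\eta}$ for every $\eta>0$. We would also like an explicit construction of the networks in Theorem~\ref{thm:lower}.

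\small
\begin{thebibliography}{99}

\bibitem{AJR}
J. Ajay, S. Jana and S. Roy.
\newblock Collision-free routing problem with restricted L-path.
\newblock \emph{Discrete Applied Mathematics}, 2021.

\bibitem{AK}
N. Alon and M. Krivelevich.
\newblock Testing $k$-colorability.
\newblock \emph{SIAM Journal on Discrete Mathematics}, 15(2):211--227, 2002.

\bibitem{B16}
A. Bernshteyn.
\newblock The asymptotic behavior of the correspondence chromatic number.
\newblock \emph{Discrete Mathematics}, 339:2680--2692, 2016.

\bibitem{B19}
A. Bernshteyn.
\newblock The Johansson--Molloy theorem for DP-coloring.
\newblock \emph{Random Structures \& Algorithms}, 2019. arXiv:1708.03843.

\bibitem{BS}
E. Blais and C. Seth.
\newblock Testing graph properties with the container method.
\newblock \emph{Proceedings of the 64th IEEE Symposium on Foundations of Computer Science}, 2023. arXiv:2308.03289.

\bibitem{CPZ}
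A. Cohen, C. Pohoata and D. Zakharov.
\newblock Lower bounds for incidences.
\newblock arXiv:2409.07658, 2024.

\bibitem{DM}
P. Dasler and D. M. Mount.
\newblock On the complexity of an unregulated traffic crossing.
\newblock \emph{Algorithms and Data Structures}, LNCS 9214, pages 224--235, 2015.

\bibitem{DHMRS}
J.-L. De Carufel, D. Hill, A. Maheshwari, S. Roy and L. F. Schultz Xavier da Silveira.
\newblock Constant delay lattice train schedules.
\newblock \emph{Discrete Applied Mathematics}, 2023. arXiv:2107.04657.

\bibitem{GS}
V. Guruswami and A. K. Sinop.
\newblock Improved inapproximability results for maximum $k$-colorable subgraph.
\newblock \emph{Theory of Computing}, 9(11):413--435, 2013.

\bibitem{GSW}
L. Guth, N. Solomon and H. Wang.
\newblock Incidence estimates for well spaced tubes.
\newblock \emph{Geometric and Functional Analysis}, 29:1844--1863, 2019.

\bibitem{Pet}
E. Petrank.
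\newblock The hardness of approximation: gap location.
\newblock \emph{Computational Complexity}, 4:133--157, 1994.

\bibitem{Sch}
C. Scheffer.
\newblock Scheduling three trains is NP-complete.
\newblock \emph{Proceedings of the 32nd Canadian Conference on Computational Geometry}, 2020.

\end{thebibliography}

\end{document}
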